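# Transfer Learning for Arbitrary Target Networks: Sharp Rates from Multiscale Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network can be estimated by transfer learning when it obeys no model at all. A source network $P$ is observed on $n$ nodes, and a target $Q$ only on a random subset of $n_Q$ nodes. Jalan, Mazumdar, Mukherjee and Sarkar studied this problem for a Hölder-smooth target that ranks its nearest neighbors roughly as the source does. We keep the rankings assumption and drop everything else about the target. Mean-squared error then cannot vanish, but error in the cut and spectral norms can. If the rankings agree at $k$ geometrically spaced quantiles down to $h$, the minimax rate in both norms is $k^{-1/2}(\log(1/h))^{-1/4}$, up to constants, for all $1\le k\le\log(1/h)$. At the bandwidth of Jalan et al., this is $(\log n_Q)^{-1/4}$ for one quantile and $(\log n_Q)^{-3/4}$ for all quantiles. Their algorithm attains the rate without knowing $k$. Our lower bound holds for every source in the model, even if the latent positions are revealed.

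## 1 Introduction

Transfer learning uses plentiful data from a source to make up for scarce data from a target. Its theory asks which relations between the two make this possible, and at what rate [BBCP06, CW21]. Jalan, Mazumdar, Mukherjee and Sarkar [JMMS24] brought this question to networks. They were motivated by metabolic networks, which may be well mapped in one organism and tested on only a few metabolites in another.

Their guarantee makes two demands of the target. It must rank neighbors roughly as the source does, and it must be a smooth function of the source's low-dimensional latent variables. The second demand is strong, since it already says that nodes close in the source's latent space behave alike in the target. In this paper we find what the first demand achieves without it.

**Transfer learning on networks.** Let $P,Q\in[0,1]^{n\times n}$ be symmetric, and let $S\subset[n]$ be a uniformly random set of size $n_Q$. The data are $S$ and adjacency matrices $A_P,A_Q$, whose edges are independent with probabilities $P$ and $Q[S,S]$. The goal is to estimate all of $Q$.

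**Arbitrary targets.** We allow $Q$ to be any matrix, including the adjacency matrix of a fixed graph. We measure error in the cut norm or the normalized spectral norm:
$$\|M\|_\square:=\frac1{n^2}\max_{U,V\subset[n]}\Big|\sum_{i\in U,\,j\in V}M_{ij}\Big|\ \le\ \frac1n\|M\|_{\rm op}.$$
Small cut error means that the number of edges between any two sets of nodes is estimated well, whether or not those nodes were observed.

**Theorem 1.1 (Theorems 2.2 and 3.1, Informal).** *Suppose that the source is a well-separated latent variable model, and that its neighbor rankings agree with those of the target at the quantiles $h^{1/k},h^{2/k},\dots,h$. Then the minimax error over all such targets, in either norm, is*
$$\Theta\big(k^{-1/2}(\log(1/h))^{-1/4}\big).$$

**Relationship between source and target.** Neighbors are ranked by comparing counts of common neighbors.

**Definition 1.2 (Graph Distance [MCS21]).** For symmetric $M\in[0,1]^{n\times n}$, let
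$$d_M(i,j):=\sum_{z\ne i,j}\big((M^2)_{iz}-(M^2)_{jz}\big)^2.$$
Order the nodes by $d_M(i,\cdot)$, with $i$ first and ties broken by any fixed rule. Let $T_i^M(t)$ consist of the first $\lceil tn\rceil$ nodes, with $T_i^M(t)=[n]$ for $t\ge1$.

**Definition 1.3 (Rankings Assumption at $k$ quantiles).** Fix a constant $\kappa\ge1$. The rankings of $(P,Q)$ *agree at quantile $t$* if $T_i^P(t)\subset T_i^Q(\kappa t)$ for all $i$. Let $\mathcal F_k(P)$ be the set of symmetric $Q\in[0,1]^{n\times n}$ for which they agree at each of the quantiles $h_\ell:=h^{\ell/k}$, $\ell\in[k]$.

The case $k=1$ is the assumption of [JMMS24]. We make three contributions.

**(1) Transfer to Arbitrary Targets.** The averaging algorithm of [JMMS24] is uniformly consistent over $\mathcal F_k(P)$ in spectral norm (Theorem 2.2). It uses only the finest quantile, yet agreement at the coarser ones reduces its error by a factor $\sqrt k$.

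**(2) Minimax Rates.** No estimator does better, for any $k$ and any source in the model (Theorem 3.1). Vanishing mean-squared error is impossible (Proposition 3.3).

**(3) Low-Rank Targets.** For a target of rank $r$, agreement at all quantiles gives a polynomial rate with exponent of order $1/\sqrt r$ (Proposition 2.3).

The proofs are in Appendix A.

### 1.1 Other Related Work

The closest work is [JMMS24]. It states a polynomial mean-squared error bound for Hölder targets, using a form of neighborhood smoothing [ZLZ17], and gives minimax lower bounds for block models. Later work treats transfer for low-rank matrices with shared subspaces [JJM+25], latent space models [FQF25] and graphon models [WCMC25]. Each of these imposes a model on the target. We know of no earlier upper or lower bound for arbitrary targets under rankings.

Definition 1.2 is essentially a squared $L^2$ version of the *similarity distance* of Lovász and Szegedy [LS07, LS10]. They show that the Voronoi cells of an average $\epsilon$-net in that distance form a weak regularity partition with error $O(\sqrt\epsilon)$. Our upper bound for $k=1$ follows their idea. The dependence on $k$ and the lower bounds need different arguments. Optimal weak regularity partitions are studied in [FK99, CF12], and cut-distance estimation of fully observed graphs in [KV19].

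We borrow several other tools. The property of the source that we use is the disorder inequality of [GLS08]. Lemma A.4 adapts the moment bounds of Welch and Sidelnikov [Wel74, Sid74]. The kernel in our lower bound is inspired by locality-sensitive hashing [IM98], and we make it bounded with the complex Riesz product of Salem and Zygmund [SZ47].

**Notation.** We write
$$L:=\log(1/h),\qquad s:=L/k,\qquad \varepsilon:=k^{-1/2}L^{-1/4},$$
where $1\le k\le L$ is an integer. Thus $s\ge1$ and $h_\ell=e^{-s\ell}$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$, and $\xi_n:=\sqrt{\log n/n}$. Limits are taken as $n_Q\to\infty$, with
$$n_Q\le n/4,\qquad h\to0,\qquad hn_Q/\log n_Q\to\infty .$$
This covers the choice $h\asymp\sqrt{\log n_Q/n_Q}$ of [JMMS24]. Constants, including those in $\lesssim$, may depend on $\kappa$ and on $d,\gamma,c_1,c_2$ below. They never depend on $k$ or $Q$.

## 2 Estimating Arbitrary Networks with Rankings

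The source has i.i.d. uniform latent positions $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^d$. We use the separation condition of [MCS21, JMMS24] with a general exponent, and require the source to be large enough to resolve the quantile $h$.

**Assumption 2.1.** For fixed $\gamma,c_1,c_2>0$ and a sequence $\delta_n\ge 0$ with $\delta_n+\xi_n=o(h^{\gamma/d})$,
$$c_1|\mathbf x_i-\mathbf x_j|^\gamma-\delta_n\le d_P(i,j)/n^3\le c_2|\mathbf x_i-\mathbf x_j|^\gamma\qquad\text{for all }i,j.$$

For example, $P_{ij}=\mathbf x_i\cdot\mathbf x_j/d$ satisfies this with high probability, with $\gamma=2$ and $\delta_n=2/n$, once $n$ exceeds a suitable power of $n_Q$.

**Algorithm 1** ([JMMS24], with bandwidth $h'$).

1. For each $i\in[n]$, let $\hat T_i$ consist of the $\lceil h'n_Q\rceil$ nodes of $S$ nearest to $i$ in $d_{A_P}$. Include $i$ if $i\in S$.
2. For $i\ne j$, let $\hat Q_{ij}$ be the average of $A_Q$ over $\hat T_i\times\hat T_j$. Set $\hat Q_{ii}=0$.

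**Theorem 2.2.** *There is a constant $K$ such that, with probability $1-o(1)$ over the latent positions, the following holds for every $P$ satisfying Assumption 2.1. Algorithm 1 with bandwidth $h/K$ satisfies*
$$\sup_{Q\in\mathcal F_k(P)}\mathbb E\Big[\frac1n\|\hat Q-Q\|_{\rm op}\Big]\lesssim\frac1{\sqrt k\,(\log(1/h))^{1/4}} .$$
*The expectation is over $S$, $A_P$ and $A_Q$.*

Here is the intuition for the exponents. The normalized graph distance is essentially a squared Euclidean distance, and all but $D$ directions together contribute at most $1/D$ to it. A neighborhood of squared radius $R$ therefore has effective dimension $O(1/R)$.

Across $k$ quantiles, consecutive squared radii typically differ by about $R/k$. Agreement of the rankings forces most distances within a neighborhood to be equal up to this gap. Such a nearly equilateral set needs dimension $sk^2=kL$. So $R\lesssim1/(kL)$, and the gap is $O(1/(k^2L))$. A community structure of strength $\lambda$ changes distances by $\lambda^4$, so it can hide inside the neighborhoods only if $\lambda^4\lesssim1/(k^2L)$.

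The same argument gives polynomial rates for low-rank targets, such as random dot product graphs. The target's latent positions need not be those of the source.

**Proposition 2.3.** *In Theorem 2.2, let $k=\lfloor L\rfloor$ and suppose that $Q$ has rank at most $r$. Then $\mathbb E\|\hat Q-Q\|_{\rm op}/n\lesssim h^{c/\sqrt r}$, where $c>0$ and the implied constant do not depend on $r$.*

A covering argument in $\mathbb R^r$ would give an exponent of order only $1/r$.

## 3 Minimax Rates for Arbitrary Networks

We now show that Theorem 2.2 cannot be improved for any source in the model. The lower bound holds even for an estimator with much more information.

**Theorem 3.1 (Minimax Lower Bound).** *Let $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $d,\gamma,c_1,c_2$. With probability $1-o(1)$ over the latent positions, every $P$ satisfying Assumption 2.1 has*
$$\inf_{\hat Q}\sup_{Q\in\mathcal F_k(P)}\mathbb E\|\hat Q-Q\|_\square\gtrsim\frac1{\sqrt k\,(\log(1/h))^{1/4}} .$$
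*This holds even if $\hat Q$ is also given $P$, the latent positions and the noiseless matrix $Q[S,S]$.*

The proof constructs a target whose rankings agree with those of $P$ at all $k$ quantiles, with a margin of order $1/(k^2L)$. Within this margin we plant a random bisection of strength of order $\varepsilon$.

When $k=\lfloor L\rfloor$, consecutive quantiles differ by a factor of at most $e^2$. Agreement at these quantiles then implies agreement at every $t\in[h,1]$, with constant $e^2\kappa$. This gives the two endpoints of the rate.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $h=\sqrt{\log n_Q/n_Q}$ and $\kappa\ge e^2\kappa_0$. In both norms, the minimax error is $\Theta((\log n_Q)^{-1/4})$ if the rankings agree at quantile $h$. It is $\Theta((\log n_Q)^{-3/4})$ if they agree at every quantile in $[h,1]$.*

For comparison, the best partition of an arbitrary graph into $1/h$ blocks has worst-case cut error $\Theta(L^{-1/2})$ [FK99, CF12]. Rankings at one quantile fall short of this benchmark. Rankings at $k\gg\sqrt L$ quantiles beat it, because they also restrict which targets can occur.

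Finally, the change of loss from [JMMS24] is unavoidable.

**Proposition 3.3.** *In the setting of Theorem 3.1, $\inf_{\hat Q}\sup_{Q\in\mathcal F_k(P)}\mathbb E\|\hat Q-Q\|_F^2/n^2\gtrsim1$.*

## 4 Conclusion

The smoothness assumption on the target in [JMMS24] can be removed entirely, at the price of a weaker norm and a logarithmic rate. We have determined that rate up to constants for every number of quantiles.

Two questions remain. Our lower bound needs a sufficiently large constant $\kappa$, so the rate under exact agreement of rankings is open. We also do not know whether the exponent in Proposition 2.3 has the optimal order.

## A Proofs

### A.1 Preliminaries

We use the Hoeffding and Chernoff bounds, which also hold for sampling without replacement, and three other standard facts.

- *Efron–Stein* [BLM13]. If $Y$ is a function of independent inputs and $Y^\alpha$ does not depend on input $\alpha$, then $\operatorname{Var}Y\le\sum_\alpha\mathbb E(Y-Y^\alpha)^2$.
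- *Bonami* [OD14]. If $Y=\sum_Ic_I\prod_{\omega\in I}\sigma_\omega$ for independent uniform signs $\sigma_\omega$, then $(\mathbb EY^4)^{1/2}\le\sum_I3^{|I|}c_I^2$.
- *Random matrices* [Ver18]. A symmetric $m\times m$ matrix with independent centered entries in $[-1,1]$ has expected operator norm $O(\sqrt m)$.

Write $m=n_Q$ and $T_i=T_i^P$. We may assume $n\ge m\ge1/h=e^L$. Let $\mu$ be the uniform measure on $[n]$, and let $\mathbb E_i$ denote averaging over $i\sim\mu$. For $t\in[h,1]$ we have $t\le\mu(T_i(t))\le2t$.

Give $\mathbb R^n$ the inner product $\langle u,w\rangle=\mathbb E_i\,u_iw_i$ and its norm $\|\cdot\|$. Let $q_i$ be the $i$th column of $Q$, and put
$$\mathsf Q=Q/n,\qquad v_i=\mathsf Qq_i,\qquad\Delta(i,j)=\|v_i-v_j\|^2\le1.$$
Then $\langle q_i,u\rangle=(\mathsf Qu)_i$ and $\langle v_i,u\rangle=(\mathsf Q^2u)_i$. Since $d_Q$ omits only two coordinates,
$$0\le\Delta(i,j)-d_Q(i,j)/n^3\le2/n.\tag{1}$$
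The squared eigenvalues of $\mathsf Q$ sum to at most $1$, so the $a$th largest in modulus is at most $a^{-1/2}$. If $\Pi_D$ projects onto the top $D$ eigenvectors, it follows that
$$\|(I-\Pi_D)\mathsf Qu\|^2\le\|u\|^2/D.\tag{2}$$

**Lemma A.1 (Graph Distance Concentration).** *Each statement holds for all $i,j$ simultaneously, with probability $1-O(1/n)$.*

*(a) If $M'$ is symmetric with independent entries in $[0,1]$ and has mean $M$ off the diagonal, then $|d_{M'}(i,j)-d_M(i,j)|/n^3\lesssim\xi_n$.*

*(b) Let $f$ be a deterministic even function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $|f|\le\frac12$, and let $M_{ij}=\frac12+f(\mathbf x_i-\mathbf x_j)$. Then*
$$\frac{d_M(i,j)}{n^3}=2\sum_{\nu\in\mathbb Z^d\setminus0}\hat f(\nu)^4\big(1-\cos2\pi\nu\cdot(\mathbf x_i-\mathbf x_j)\big)+O(\xi_n).$$

*Proof.* For $z\ne i$, the entry $(M'^2)_{iz}$ is a sum of independent bounded terms, apart from two terms. Hoeffding's inequality and a union bound give (a).

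For (b), let $w=\frac12+f$. Conditioning on $\mathbf x_i,\mathbf x_z$, the same argument gives $(M^2)_{iz}/n=(w*w)(\mathbf x_i-\mathbf x_z)+O(\xi_n)$. Apply Hoeffding's inequality again to the sum over $z$, and then Parseval's identity. ∎

**Lemma A.2 (Source Geometry).** *There are constants $b,K\ge1$, not depending on $\kappa$, with the following property. With probability $1-o(1)$ over the latent positions, for every $P$ satisfying Assumption 2.1 and all $t\in[h,1]$:*

*(a) if $j\in T_i(t)$, then $|\mathbf x_i-\mathbf x_j|\le bt^{1/d}$;*

*(b) if $i,j\in T_z(t)$, then $j\in T_i(Kt)$;*

*(c) with probability $1-O(1/m)$ over $(S,A_P)$, bandwidth $h/K$ gives $\hat T_i\subset T_i(h)$ for all $i$.*

*Proof.* Divide $[0,1]^d$ into cubes of volume $v=o(h)$, with $vm/\log m\to\infty$. By Chernoff bounds, with the stated probabilities, every cube contains a $\Theta(v)$ fraction of $[n]$ and of $S$. So each ball around a latent position, of radius $r\le\sqrt d$ with $r^d/v$ large, contains a $\Theta(r^d)$ fraction of both sets.

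Some ball of radius $O(t^{1/d})$ around $\mathbf x_i$ therefore contains $\lceil tn\rceil$ nodes. Hence every $j\in T_i(t)$ has $d_P(i,j)/n^3\lesssim t^{\gamma/d}$, and the lower bound in Assumption 2.1 gives (a). By Lemma A.1(a), the same argument applies to $S$ and $d_{A_P}$. After enlarging $b$, it places $\hat T_i$ within distance $b(h/K)^{1/d}$ of $\mathbf x_i$, for any fixed $K$.

Conversely, suppose $|\mathbf x_i-\mathbf x_j|\le b't^{1/d}$. Every node ranked no later than $j$ lies within $O(b't^{1/d})$ of $\mathbf x_i$. For a small constant $b'$ there are at most $tn$ such nodes, so $j\in T_i(t)$. Taking $K=(2b/b')^d$ gives (b) and (c). ∎

Taking $z=i$ in (b) shows that $j\in T_i(t)$ implies $i\in T_j(Kt)$. Hence, for $t\ge h$,
$$\mu\{i:j\in T_i(t)\}\le2Kt.\tag{3}$$

### A.2 Proof of Theorem 2.2

Fix $Q\in\mathcal F_k(P)$. Define the squared radii and their means by
$$R_\ell(i):=\max_{j\in T_i(h_\ell)}\Delta(i,j),\qquad R_{k+1}(i):=0,\qquad\rho_\ell:=\mathbb E_iR_\ell(i).$$
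These are nonincreasing in $\ell$. By (1), any $j$ with $\Delta(i,j)<R_\ell(i)-2/n$ is strictly closer to $i$ in $d_Q$ than some member of $T_i(h_\ell)$. The rankings assumption therefore gives
$$\mu\{j:\Delta(i,j)<R_\ell(i)-2/n\}\le2\kappa h_\ell.\tag{4}$$
Define also the smoothed gaps
$$g_\ell(i):=\frac2n+\sum_{a=\ell}^ke^{-(a-\ell)/3}\big(R_a(i)-R_{a+1}(i)\big).$$
Summing the geometric series gives
$$\sum_{\ell=a}^kg_\ell(i)\le4R_a(i)+2k/n.\tag{5}$$

#### A.2.1 Neighborhoods are nearly equilateral

Call a set $U$ an *$\ell$-clique* if $j\in T_i(h_\ell)$ for all $i,j\in U$. For $\ell\le k/2$ we have $h_\ell\ge\sqrt h\ge K^2h$. So by Lemma A.2(b), the set $U_{z,\ell}:=T_z(h_\ell/K)$ is an $\ell$-clique.

**Lemma A.3.** *Let $2\le p\le3s$, and let $I,J$ be independent and uniform on a nonempty set $U$.*

*(a) If $U\subset T_i(h_\ell)$, then $\|R_\ell(i)-\Delta(i,J)\|_{L^p}\lesssim(h_\ell/\mu(U))^{1/p}g_\ell(i)$.*

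*(b) If $U$ is an $\ell$-clique and $\bar v=\mathbb Ev_I$, then*
$$\|\langle v_I-\bar v,v_J-\bar v\rangle\|_{L^p}\lesssim(h_\ell/\mu(U))^{1/p}\max_Ug_\ell.$$

*Proof.* For $j\in T_i(h_\ell)$,
$$0\le R_\ell(i)-\Delta(i,j)\le\frac2n+\sum_{a=\ell}^k\big(R_a(i)-R_{a+1}(i)\big)\mathbf 1\{\Delta(i,j)<R_a(i)-2/n\}.$$
By (4), the $a$th indicator has $L^p$ norm at most $(2\kappa h_a/\mu(U))^{1/p}$. Part (a) follows because $(h_a/h_\ell)^{1/p}\le e^{-(a-\ell)/3}$ and $\mu(U)\le2h_\ell$.

Centering $R_\ell(I)-\Delta(I,J)$ in each of its two variables produces $2\langle v_I-\bar v,v_J-\bar v\rangle$. This operation increases the $L^p$ norm by a factor of at most $4$, so (b) follows from (a). ∎

The next lemma shows that these inner products cannot be too small. Let $\Psi(\tau):=\min\{\tau,\sqrt s\,\tau^{3/2}\}$.

**Lemma A.4.** *Let $V,V'$ be i.i.d. bounded random vectors, let $\tau=\mathbb E\|V\|^2$, and let $p\ge2$ be even.*

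*(a) If $V$ lies in a space of dimension at most $D$, then $\|\langle V,V'\rangle\|_{L^p}\gtrsim\tau\sqrt{p/(D+p)}$.*

*(b) If $V=\mathsf Qu$ for a random $u$ with $\|u\|\le1$, and $p\ge s$, then $\|\langle V,V'\rangle\|_{L^p}\gtrsim\Psi(\tau)$.*

*Proof.* Let $\zeta$ be uniform on the unit sphere of $\mathbb R^D$. Then
$$m_p:=\mathbb E\zeta_1^p=\frac{(p-1)!!}{D(D+2)\cdots(D+p-2)}\ge\Big(\frac p{2e(D+p)}\Big)^{p/2}.$$
We have $\langle\mathbb EV^{\otimes p},\mathbb E\zeta^{\otimes p}\rangle=m_p\mathbb E\|V\|^p$ and $\|\mathbb E\zeta^{\otimes p}\|^2=m_p$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\langle V,V'\rangle^p=\|\mathbb EV^{\otimes p}\|^2\ge m_p\tau^p.$$
This proves (a).

For (b), assume $\tau>0$ and take $D=\lceil2/\tau\rceil\le3/\tau$. By (2), $\mathbb E\|\Pi_DV\|^2\ge\tau/2$. Replacing $V$ by $\Pi_DV$ cannot increase $\|\mathbb EV^{\otimes p}\|$. Now apply (a). ∎

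#### A.2.2 Control of the radii

We start with a covering bound, and then improve it using the lemmas above.

**Lemma A.5.** *For all $\ell\in[k]$, $\rho_\ell\lesssim1/(s\ell)$.*

*Proof.* Let $D=\lceil s\ell/4\rceil$. The points $\Pi_Dv_i$ lie in an ellipsoid with semi-axes $a^{-1/2}$, $a\le D$, which contains the ball of radius $D^{-1/2}$. By comparing volumes, the ellipsoid has a $D^{-1/2}$-net of size at most $3^D(D^D/D!)^{1/2}\le5^D$. Together with (2), this splits $[n]$ into at most $5^D$ classes, within each of which $\Delta\le5/D$.

If the class of $i$ has mass above $2\kappa h_\ell$, then (4) gives $R_\ell(i)\le5/D+2/n$. The remaining classes have total mass at most $2\kappa h_\ell5^D\le10\kappa e^{-s\ell/2}$. ∎

**Proposition A.6.** *If $a\le k/2$ is a power of two, then $\rho_a\lesssim1/(sa^2)$.*

*Proof.* Fix $\ell\le k/2$ and a node $z$. Let $\bar g(z)$ be the average of $g_\ell$ over $U_{z,\ell}$, and let
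$$U=\{i\in U_{z,\ell}:g_\ell(i)\le2\bar g(z)\}.$$
This is an $\ell$-clique of mass at least $h_\ell/(2K)$. Let $I,J$ be independent and uniform on $U$, and let $\tau=\mathbb E\|v_I-\bar v\|^2=\frac12\mathbb E\Delta(I,J)$.

We have $v_I-\bar v=\mathsf Q(q_I-\mathbb Eq_I)$ and $\|q_I-\mathbb Eq_I\|\le1$. So Lemmas A.3(b) and A.4(b), with $p=2\lceil s/2\rceil$, give $\Psi(\tau)\lesssim\bar g(z)$.

Since $z\in U_{z,\ell}$, we have $\Delta(z,J)\le R_\ell(J)$. Using Lemma A.3(a) twice,
$$R_\ell(z)\le\mathbb ER_\ell(J)+O(g_\ell(z))\le2\tau+O(\bar g(z)+g_\ell(z)).$$
Now $\Psi(x+y)\lesssim\Psi(x)+y$, so $\Psi(R_\ell(z))\lesssim\bar g(z)+g_\ell(z)$.

We average this over $z$. By (3), $\mathbb E_z\bar g(z)\le2K\,\mathbb E_ig_\ell(i)$. The function $\Psi$ is within a constant factor of the convex function $\tau\mapsto\int_0^\tau\min\{1,\sqrt{sx}\}\,dx$. Jensen's inequality therefore gives
$$\Psi(\rho_\ell)\lesssim\mathbb E_ig_\ell(i).\tag{6}$$
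By Lemma A.5, $s\rho_\ell\lesssim1$, so $\Psi(\rho_\ell)\gtrsim\sqrt s\rho_\ell^{3/2}$. For $2a\le k/2$, sum (6) over $a\le\ell\le2a$ and use (5):
$$a\sqrt s\,\rho_{2a}^{3/2}\lesssim\rho_a+k/n.$$
Put $w_a=sa^2\rho_a$. Multiplying by $sa^2$ and using $sk^3/n\le L^3e^{-L}\lesssim1$ gives $w_{2a}\le C(w_a+1)^{2/3}$. Since $w_1\lesssim1$, the sequence $w_1,w_2,w_4,\dots$ is bounded by a constant. ∎

#### A.2.3 Control of the smoothing error

The radii bound the displacement between neighbors, summed over all directions. In any one direction we gain a further factor of $k$. For $\varphi\in\mathbb R^n$, let
$$\mathcal E(\varphi):=\frac1h\,\mathbb E_{i,j}\big[\mathbf 1\{j\in T_i(h)\}(\varphi_i-\varphi_j)^2\big].$$

**Proposition A.7.** *For every unit vector $u$, $\mathcal E(\mathsf Q^2u)\lesssim\varepsilon^4$ and $\mathcal E(\mathsf Qu)\lesssim\varepsilon^2$.*

*Proof.* Let $\varphi_i=\langle v_i,u\rangle$. We always have $\mathcal E(\varphi)\le2\rho_k$. So for $k<8$, the first claim follows from Lemma A.5.

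Suppose $k\ge8$. Let $a$ be the power of two in $(k/16,k/8]$, and consider the $2a$ levels $\ell\in(2a,4a]$. Call a level *good for $i$* if $g_\ell(i)$ is at most four times its average over these levels. For any two nodes, at least $a$ levels are good for both. Let $V_{z,\ell}$ be the set of nodes in $U_{z,\ell}$ for which $\ell$ is good.

First we bound the variation of $\varphi$ on $V_{z,\ell}$. If $i\in U_{z,\ell}$, then $z\in T_i(h_{2a})$. Since $h_a/h_{2a}\ge e^{L/16}\ge K$, Lemma A.2(b) gives $T_i(h_{2a})\subset T_z(h_a)$. By the triangle inequality, $R_{2a}(i)\le4R_a(z)$. So (5) shows that on $V_{z,\ell}$,
$$g_\ell\lesssim\beta(z):=R_a(z)/k+1/n.$$
The variance of $\varphi$ on $V_{z,\ell}$ is at most the Hilbert–Schmidt norm of the covariance of $v$ on that set. This norm equals the left side of Lemma A.3(b) with $p=2$. Writing $\bar\varphi$ for the mean on $V_{z,\ell}$, we get
$$\mathbb E_i\big[\mathbf 1\{i\in V_{z,\ell}\}(\varphi_i-\bar\varphi)^2\big]\lesssim\sqrt{h_\ell\,\mu(V_{z,\ell})}\,\beta(z)\lesssim h_\ell\beta(z).$$

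Let $\mathcal E_{z,\ell}$ be the contribution to $\mathcal E(\varphi)$ of the pairs $i,j\in V_{z,\ell}$. We have $(\varphi_i-\varphi_j)^2\le2(\varphi_i-\bar\varphi)^2+2(\varphi_j-\bar\varphi)^2$. With $\mu(T_i(h))\le2h$ and (3), this gives $\mathcal E_{z,\ell}\lesssim h_\ell\beta(z)$.

Now take any pair with $j\in T_i(h)$. By Lemma A.2(b), both nodes lie in $U_{z,\ell}$ for every $z\in T_i(h_\ell/K^2)$. These $z$ have mass at least $h_\ell/K^2$. Since at least $a$ levels are good for the pair,
$$\mathcal E(\varphi)\le\frac1a\sum_{\ell=2a+1}^{4a}\frac{K^2}{h_\ell}\,\mathbb E_z\mathcal E_{z,\ell}\lesssim\frac{\rho_a}k+\frac1n\lesssim\frac1{sk^3}=\varepsilon^4,$$
where we used Proposition A.6.

For the second claim, write the quadratic form as $\mathcal E(\varphi)=\|B\varphi\|^2$. By (3), $\|B\|_{\rm op}\lesssim1$. Hence
$$\|B\mathsf Q\|_{\rm op}^2=\|B\mathsf Q^2B^*\|_{\rm op}\le\|B\mathsf Q^2\|_{\rm op}\|B\|_{\rm op}\lesssim\varepsilon^2.\qquad∎$$

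#### A.2.4 Overall error

*Proof of Theorem 2.2.* The loss is at most $1$, so failure of the event in Lemma A.2(c) costs $O(1/m)$. On that event, we bound the loss by quantities whose unconditional expectations we then estimate.

Let $W_{ij}=\mathbf 1\{j\in\hat T_i\}/|\hat T_i|$. Then
$$W_{ij}\le\frac K{hm}\mathbf 1\{j\in S\cap T_i(h)\}.$$
The rows of $W$ sum to $1$, and by (3) its columns sum to at most $2K^2n/m$. Hence $\|W\|_{\rm op}^2\le2K^2n/m$.

Let $J_S$ be the coordinate projection onto $S$, and let $A$ be $A_Q$ padded with zeros. Up to a diagonal matrix of norm at most $1/n$,
$$\frac{\hat Q-Q}n=\frac1nW(A-J_SQJ_S)W^T+\mathsf Q(W-I)^T+(W-I)\mathsf QJ_SW^T.\tag{7}$$
The first term has norm $\lesssim\|A-J_SQJ_S\|_{\rm op}/m$, whose expectation is $O(m^{-1/2})$.

For the second term, define
$$M_j=\frac1h\mathbb E_i\big[\mathbf 1\{j\in T_i(h)\}(q_i-q_j)\otimes(q_i-q_j)\big],\qquad M_S=\frac1m\sum_{j\in S}M_j.$$
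Jensen's inequality in each row of $W$ gives $\|(W-I)\mathsf Q\|_{\rm op}^2\le K\|M_S\|_{\rm op}$. The quadratic form of $\mathbb EM_S$ is $u\mapsto\mathcal E(\mathsf Qu)$. By (3), each $M_j$ is positive semidefinite with trace at most $2K$, so $\mathbb E\|M_S-\mathbb EM_S\|_{\rm HS}\le2K/\sqrt m$. Proposition A.7 now gives
$$\mathbb E\|M_S\|_{\rm op}\lesssim\varepsilon^2+m^{-1/2}.$$

For the third term, write $\frac nm\mathsf QJ_S\mathsf Q=\mathsf Q^2+F/n$, where
$$F_{ij}=\frac1m\sum_{z\in S}Q_{iz}Q_{jz}-\mathbb E_zQ_{iz}Q_{jz}.$$
Using $W=WJ_S$ and the bound on $\|W\|_{\rm op}$, the squared norm of the third term is at most a constant times
$$\|M_S\|_{\rm op}+\frac{\|F\|_F}n+\frac{\|J_SF\|_F}{\sqrt{nm}}+\frac{\|J_SFJ_S\|_F}m.$$
We have $\mathbb EF_{ij}^2\lesssim1/m$. This remains true conditionally on $i\in S$ or on $i,j\in S$, since such conditioning fixes at most two summands. So each of the last three terms has expectation $O(m^{-1/2})$.

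Altogether, the expected loss is $\lesssim\varepsilon+m^{-1/4}\lesssim\varepsilon$. ∎

### A.3 Proof of Proposition 2.3

The vectors $v_i$ span at most $r$ dimensions. So the derivation of (6) applies with Lemma A.4(a) in place of A.4(b), and with $\tau/\sqrt r$ in place of $\Psi(\tau)$. Together with (5), it gives
$$x\rho_{a+x}\le C\sqrt r\,(\rho_a+k/n)\qquad\text{whenever }a+x\le k/2.$$
Taking $x=\lceil2C\sqrt r\rceil$ yields $\rho_{a+x}\le(\rho_a+k/n)/2$. Iterating from $\rho_1\le1$,
$$\rho_k\le2^{-\lfloor(k/2-1)/x\rfloor}+k/n\lesssim h^{4c/\sqrt r}$$
for a small constant $c>0$. Recall that $\mathcal E(\mathsf Q^2u)\le2\rho_k$ for unit $u$. The last step of Proposition A.7 and Section A.2.4 then bound the expected loss by $O(\rho_k^{1/4}+m^{-1/4})$. ∎

### A.4 Proof of Theorem 3.1

We first design the graph distance that we want, then realize it with bounded edge probabilities, and finally plant a bisection. Identify $\mathbb T^d$ with $[-\frac12,\frac12]^d$, and let $b$ be the constant of Lemma A.2.

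#### A.4.1 A staircase kernel

In the next statement, parts (a) and (b) give a margin at every quantile. Part (c) controls the cost of realizing the kernel.

**Proposition A.8.** *There are a constant $B_0$, depending only on $b$ and $d$, and a smooth even function $G$ on $\mathbb T^d$ with $\hat G\ge0$, such that for all $\ell\in[k]$:*

*(a) if $h_\ell\le1/B_0$ and $|t|\le bh_\ell^{1/d}$, then $G(t)\ge\ell-\frac14$;*

*(b) the set $\{G\ge\ell-\frac12\}$ has volume at most $B_0h_\ell$;*

*(c) the function $\Gamma_0$ with $\hat\Gamma_0=\hat G^{1/2}$ satisfies $\Gamma_0(0)\le B_0k\sqrt L$ and $\|\Gamma_0\|_4\le B_0\sqrt k$.*

*Proof.* **Construction.** Consider the normalized Fejér kernel
$$\Phi_N(u)=\prod_{j=1}^d\Big(\frac{\sin\pi Nu_j}{N\sin\pi u_j}\Big)^2=\sum_{a\in\mathbb Z^d}c_N(a)e^{2\pi\mathrm ia\cdot u},\qquad c_N(a)=N^{-d}\prod_j\Big(1-\frac{|a_j|}N\Big)_+.$$
It is periodic, takes values in $[0,1]$ and has mean $N^{-d}$. It also satisfies
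$$1-\Phi_N(u)\le CN^2|u|^2\ \text{ for all }u,\qquad\Phi_N(u)\le C(N|u|)^{-2}\ \text{ for }|u|\le\tfrac12.\tag{8}$$
In this proof, $C$ depends only on $d$. We choose large constants $B_1,B_2,B_3,B_0$, in that order.

Let $N=\lceil(B_1k)^{1/d}\rceil$, $r_\ell=B_2h_\ell^{1/d}$ and $\bar s=\lceil s\rceil$. For each level $\ell\in[k]$, draw $\bar s$ matrices
$$M_\alpha=\varrho_\alpha O_\alpha/(Nr_\ell).$$
Here $O_\alpha$ is a uniformly random orthogonal matrix, and $\varrho_\alpha\in[1,2]$ has density proportional to $\varrho^{d-1}$. All draws are independent, and $\alpha$ runs over $k\bar s$ indices in total. For $t\neq0$, the vector $M_\alpha t$ is uniform on the annulus $R\le|u|\le2R$, where $R=|t|/(Nr_\ell)$.

Fix a nonzero smooth even $\chi\ge0$ supported in $|t|\le1/10$. Put $\psi_1=\chi*\chi$ and $\psi=\psi_1*\psi_1$, with $\chi$ scaled so that $\psi(0)=1$. Then $\hat\psi_1\ge0$, $\hat\psi=\hat\psi_1^2$, $0\le\psi\le1$ and $1-\psi(t)\le C|t|^2$. Define
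$$G_0(t)=\frac1{\bar s}\sum_\alpha\Phi_N(M_\alpha t),\qquad G(t)=\psi(t)\big(G_0(t)-kN^{-d}\big).$$
The function $G$ is smooth on the torus, satisfies $G\le G_0$, and has
$$\hat G(\nu)=\frac1{\bar s}\sum_\alpha\sum_{a\ne0}c_N(a)\,\hat\psi(\nu-M_\alpha^Ta)\ge0.\tag{9}$$
We show that (a) always holds, and that (b) and (c) each hold with probability at least $2/3$.

**Part (a).** Let $|t|\le bh_\ell^{1/d}$. By (8), for large $B_2$,
$$G_0(t)\ge\sum_{j\le\ell}\big(1-C|t|^2/r_j^2\big)\ge\ell-\tfrac1{12}.$$
Also $kN^{-d}\le1/B_1\le\frac1{12}$. Since $\ell\le\log(1/h_\ell)$ and $h_\ell\le1/B_0$, we have $\psi(t)\ge1-1/(12\ell)$ for large $B_0$. These three bounds give (a).

**Part (b).** We isolate the contribution of the peaks of $\Phi_N$ away from the origin. Let
$$\Phi^\circ(u)=\Phi_N(u)\mathbf 1\{|u|>\tfrac12\},\qquad X(t)=\sum_\alpha\Phi^\circ(M_\alpha t).$$
For $0\le j\le k$, let $\mathcal B_j$ be the centered ball of radius $B_3h_j^{1/d}$, where $h_0=1$. For large $B_3$, the ball $\mathcal B_0$ contains the cube, and (8) gives
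$$G_0(t)\le j-\tfrac34+X(t)/\bar s\qquad\text{for }t\notin\mathcal B_j,\ j\ge1.\tag{10}$$

The average of $\Phi^\circ$ over any centered ball is at most $CN^{-d}$. Indeed, it is zero for radius $R\le\frac12$, and a larger ball is covered by $O(R^d)$ unit cubes. This has two consequences. For each $t$, we have $\mathbb E\Phi^\circ(M_\alpha t)\le CN^{-d}$. For each realization of $M_\alpha$, the average of $\Phi^\circ(M_\alpha t)$ over $t\in\mathcal B_j$ is at most $CN^{-d}$.

By the first consequence, for large $B_1$,
$$\mathbb Ee^{16X(t)}\le(1+e^{16}CN^{-d})^{k\bar s}\le e^s.\tag{11}$$
Let $Y_j$ be the average of $e^{8X}$ over $\mathcal B_j$, so that $\mathbb EY_j\le e^s$. Define $X^\alpha$ and $Y_j^\alpha$ by omitting the term $\alpha$. Then
$$0\le Y_j-Y_j^\alpha\le e^8\operatorname{avg}_{t\in\mathcal B_j}e^{8X^\alpha(t)}\Phi^\circ(M_\alpha t).$$
By (11) and Cauchy–Schwarz, $\mathbb Ee^{8X^\alpha(t)+8X^\alpha(t')}\le e^s$ for all $t,t'$. Square the last display, condition on $M_\alpha$, and apply the second consequence. This gives $\mathbb E(Y_j-Y_j^\alpha)^2\le Ce^sN^{-2d}$. By the Efron–Stein and Chebyshev inequalities,
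$$\mathbb P[Y_j>2e^s]\le Ck\bar se^{-s}N^{-2d}\le C/(B_1^2k).$$
So with probability at least $2/3$, we have $Y_j\le2e^s$ for all $j<k$.

Suppose this holds. If $1\le j\le\ell$, $t\in\mathcal B_{j-1}\setminus\mathcal B_j$ and $G(t)\ge\ell-\frac12$, then (10) gives $X(t)\ge s(\ell-j+\frac14)$. By Markov's inequality, these $t$ have volume at most
$$\operatorname{vol}(\mathcal B_{j-1})\cdot2e^s\cdot e^{-8s(\ell-j)-2s}=2e^{-7s(\ell-j)}\operatorname{vol}(\mathcal B_\ell).$$
Summing over $j$ and adding $\mathcal B_\ell$ gives total volume at most $4\operatorname{vol}(\mathcal B_\ell)$. This proves (b).

**Part (c).** Let $Z_\alpha(t)=\Phi_{2N}(M_\alpha t)-(2N)^{-d}$ and $Z=\sum_\alpha Z_\alpha$. We have $\sqrt{c_N(a)}\le4^dN^{d/2}c_{2N}(a)$. By (9) and subadditivity of the square root,
$$0\le\hat\Gamma_0(\nu)\le4^d(N^d/\bar s)^{1/2}\,\widehat{\psi_1Z}(\nu).$$
For functions with nonnegative Fourier coefficients, both the value at $0$ and the $L^4$ norm increase with the coefficients. Hence
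$$\Gamma_0(0)\lesssim\sqrt{k/s}\cdot k\bar s\lesssim k\sqrt L,\qquad\|\Gamma_0\|_4\lesssim\sqrt{k/s}\,\|Z\|_{L^4(|t|\le1)}.$$
By Markov's inequality, it remains to show that $\mathbb E\int_{|t|\le1}Z^4\lesssim s^2$.

For $\alpha$ at level $\ell$, we claim that $|\mathbb EZ_\alpha(t)|\lesssim\min\{1,r_\ell/|t|\}$. Recall that $R=|t|/(Nr_\ell)$. If $R\le\frac14$, the claim follows from (8) and $1/N\le r_\ell/|t|$. If $R>\frac14$, tile the annulus with unit cubes. Interior cubes contribute zero, and each of the $O(R^{d-1})$ boundary cubes contributes $O(N^{-d})$ to the integral. So $|\mathbb EZ_\alpha(t)|\lesssim N^{-d}/R\le r_\ell/|t|$, as claimed.

Since $\min\{1,x\}\le x^{1/8}$,
$$\sum_\alpha|\mathbb EZ_\alpha(t)|\lesssim|t|^{-1/8}\,\bar s\sum_\ell e^{-s\ell/(8d)}\lesssim|t|^{-1/8}.$$
The kernel takes values in $[0,1]$, so the fourth central moment of $Z(t)$ is at most $3V^2+V$, where
$$V=\sum_\alpha\mathbb E\Phi_{2N}(M_\alpha t)\lesssim s+|t|^{-1/8}.$$
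Thus $\mathbb EZ(t)^4\lesssim s^2+|t|^{-1/2}$. Integrating over $|t|\le1$ completes the proof. ∎

#### A.4.2 From the kernel to edge probabilities

By Lemma A.1(b), we want a function $f$ with $\hat f^4$ proportional to $\hat G$. Part (c) above controls the $L^2$ norm of such a function, but edge probabilities must be bounded pointwise. A Riesz product supplies this bound without a logarithmic loss.

**Lemma A.9.** *Let $(a_\nu)_{\nu\in\mathbb Z^d}$ be even, nonnegative and summable. Suppose that $\Gamma(t)=\sum_\nu a_\nu^2e^{2\pi\mathrm i\nu\cdot t}$ has $\Gamma(0)\le1$. For every $\eta\in(0,1]$ there is a continuous even real function $F$ with $|F|\le e$ and*
$$\sum_{\nu\ne0}\big|\hat F(\nu)^4-\eta^4a_\nu^4\big|\le C\eta^6\|\Gamma\|_4^3,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\Lambda$ contain one member of each pair $\pm\omega\ne0$. Draw independent uniform signs $\sigma_\omega=\sigma_{-\omega}$ for $\omega\in\Lambda$, and set
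$$F(t)=\operatorname{Im}\prod_{\omega\in\Lambda}\big(1+2\mathrm i\eta\sigma_\omega a_\omega\cos2\pi\omega\cdot t\big).$$
The product converges absolutely, and $|F|\le\exp(2\eta^2\sum_\Lambda a_\omega^2)\le e$. Expanding it gives $\hat F(\nu)=\eta\sigma_\nu a_\nu+y_\nu$ for $\nu\neq0$, where
$$y_\nu=\sum_{I\subset\Lambda,\ |I|\ge3\text{ odd}}\pm\eta^{|I|}N_I(\nu)\prod_{\omega\in I}\sigma_\omega a_\omega.$$
Here $N_I(\nu)\le2^{|I|}$ counts the sign choices for which $\sum_{\omega\in I}\pm\omega=\nu$.

Let $H=\sum_{j\ge3}(6\eta^2\Gamma)^j/j!$. Since $|\Gamma|\le1$, we have $|H|\le e^6\eta^6|\Gamma|^3$. Expanding $\Gamma^j$ shows that
$$\widehat{\Gamma^j}(\nu)\ge j!\sum_{|I|=j}N_I(\nu)\prod_{\omega\in I}a_\omega^2.$$
So Bonami's inequality gives $\mathbb Ey_\nu^2\le(\mathbb Ey_\nu^4)^{1/2}\le\hat H(\nu)$. By Parseval's identity,
$$\mathbb E\sum a_\nu^2y_\nu^2\le\int\Gamma H\lesssim\eta^6\|\Gamma\|_4^4,\qquad\mathbb E\sum y_\nu^4\le\int H^2\lesssim\eta^{12}\|\Gamma\|_4^4.$$
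We also have $\sum a_\nu^4=\|\Gamma\|_2^2\le\|\Gamma\|_4^2$. Using $|(x+y)^4-x^4|\lesssim|x|^3|y|+y^4$ and Cauchy–Schwarz, the sum in the statement has expectation
$$\lesssim\eta^3\Big(\sum a_\nu^4\Big)^{1/2}\Big(\mathbb E\sum a_\nu^2y_\nu^2\Big)^{1/2}+\mathbb E\sum y_\nu^4\lesssim\eta^6\|\Gamma\|_4^3.$$
Some choice of signs attains this bound. ∎

**Proposition A.10 (A Target with Margin).** *Let $\kappa\ge\kappa_0:=3B_0$. There is $\theta\asymp\varepsilon^4$, with $\theta\le12^{-4}$, such that the following holds with probability $1-o(1)$ over the latent positions. There is a symmetric $Q_0\in[\frac14,\frac34]^{n\times n}$ such that every symmetric $Q\in[0,1]^{n\times n}$ with*
$$\max_{i,j}|d_Q(i,j)-d_{Q_0}(i,j)|/n^3\le\theta/16\tag{12}$$
*belongs to $\mathcal F_k(P)$, for every $P$ satisfying Assumption 2.1.*

*Proof.* Apply Lemma A.9 to $\Gamma=\Gamma_0/(B_0k\sqrt L)$. Then $a_\nu^4=\varepsilon^4\hat G(\nu)/B_0^2$, and $(a_\nu)$ is summable because $G$ is smooth. Since $k\le L$,
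$$\|\Gamma\|_4^3\le(kL)^{-3/2}\le\varepsilon^4.$$
Set $(Q_0)_{ij}=\frac12+\frac1{12}F(\mathbf x_i-\mathbf x_j)$ and $\theta=(\eta/12)^4\varepsilon^4/B_0^2$. By Lemma A.1(b),
$$\Big|\frac{d_{Q_0}(i,j)}{n^3}-2\theta\big(G(0)-G(\mathbf x_i-\mathbf x_j)\big)\Big|\le4CB_0^2\eta^2\theta+O(\xi_n).$$
Fix a small constant $\eta$. Since $\xi_n=o(L^{-3})$, the right side is then at most $\theta/16$.

For fixed $i$, the differences $\mathbf x_i-\mathbf x_z$, $z\ne i$, are i.i.d. uniform on the torus. We have $hn/\log n\to\infty$. So Proposition A.8(b) and a Chernoff bound give, with probability $1-o(1)$,
$$\#\{z:G(\mathbf x_i-\mathbf x_z)\ge\ell-\tfrac12\}\le3B_0h_\ell n\qquad\text{for all }i,\ell.\tag{13}$$

Let $Q$ satisfy (12), and let $j\in T_i(h_\ell)$. If $h_\ell>1/B_0$, then $T_i^Q(\kappa h_\ell)=[n]$ and there is nothing to prove. Otherwise, Lemma A.2(a) and Proposition A.8(a) give $G(\mathbf x_i-\mathbf x_j)\ge\ell-\frac14$. Any $z$ with $d_Q(i,z)\le d_Q(i,j)$ satisfies
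$$2\theta\big(G(\mathbf x_i-\mathbf x_j)-G(\mathbf x_i-\mathbf x_z)\big)\le\theta/4.$$
Hence $G(\mathbf x_i-\mathbf x_z)\ge\ell-\frac38$, and $z$ is counted in (13). It follows that $j\in T_i^Q(\kappa h_\ell)$. ∎

#### A.4.3 Planting a bisection

*Proof of Theorem 3.1.* Let $\lambda=(\theta/100)^{1/4}\asymp\varepsilon$. For uniform $\sigma\in\{\pm1\}^n$, let
$$Q_\sigma=Q_0+\lambda\sigma\sigma^T\in[0,1]^{n\times n}.$$
Let $q_i$, $v_i$ and $\mathsf Q_0$ refer to $Q_0$. By Hoeffding's inequality, with probability at least $1-2/n$, all entries $\langle q_i,\sigma\rangle$ of $\mathsf Q_0\sigma$ are at most $2\xi_n$ in absolute value. In that case $|\langle v_i,\sigma\rangle|=|\langle q_i,\mathsf Q_0\sigma\rangle|\le2\xi_n$ as well.

The vector that replaces $v_i$ under $Q_\sigma$ is
$$v_i+\lambda^2\sigma_i\sigma+\lambda\langle q_i,\sigma\rangle\sigma+\lambda\sigma_i\mathsf Q_0\sigma.$$
So each $\Delta(i,j)$ changes by at most $4\lambda^4+O(\xi_n)=\theta/25+o(\theta)$. By (1), condition (12) holds. Thus $Q_\sigma\in\mathcal F_k(P)$ with probability $1-o(1)$.

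Obtain $\sigma'$ from $\sigma$ by resampling its coordinates outside $S$. Each of $\sigma,\sigma'$ is uniform and independent of $S$. The two targets agree on $S\times S$, so we may couple the data so that the estimator returns the same $\hat Q$ for both.

Since $m\le n/4$, with probability $1-o(1)$ both $\{i:\sigma_i\ne\sigma_i'\}$ and its complement have at least $n/3$ nodes. Choose at least $n/6$ nodes from each on which $\sigma$ is constant. On the resulting rectangle, $Q_\sigma-Q_{\sigma'}$ is constant and equal to $\pm2\lambda$. Hence, with probability $1-o(1)$, both targets lie in $\mathcal F_k(P)$ and
$$\|\hat Q-Q_\sigma\|_\square+\|\hat Q-Q_{\sigma'}\|_\square\ge\lambda/18.$$
By symmetry,
$$\sup_{Q\in\mathcal F_k(P)}\mathbb E\|\hat Q-Q\|_\square\ge\mathbb E\big[\mathbf 1\{Q_\sigma\in\mathcal F_k(P)\}\|\hat Q-Q_\sigma\|_\square\big]\ge(1-o(1))\frac\lambda{36}.\qquad∎$$

### A.5 Proof of Proposition 3.3

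Let $Q=Q_0+\frac14\Sigma$, where $\Sigma$ is a symmetric matrix of independent uniform signs. By Lemma A.1(a) and Proposition A.10, $Q\in\mathcal F_k(P)$ with probability $1-o(1)$.

Obtain $Q'$ by resampling $\Sigma$ outside $S\times S$. With probability $1-o(1)$, both matrices lie in $\mathcal F_k(P)$ and they differ by $\frac12$ in at least $n^2/3$ entries. They can be coupled to produce the same data, and on this event
$$\|\hat Q-Q\|_F^2+\|\hat Q-Q'\|_F^2\ge\tfrac12\|Q-Q'\|_F^2\ge n^2/24.$$
Taking expectations as in Section A.4.3 completes the proof. ∎
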